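# Denoising low-rank plus sparse matrices: The exact price of spikiness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Agarwal, Negahban and Wainwright showed that a noisy matrix can be split into low-rank and sparse parts under a "spikiness" bound $\kappa$ on the low-rank entries. Their squared error is an estimation term $rd+s$ plus a radius of non-identifiability $\kappa^2s$. The second term is forced by two parts that cancel, so it gives no obstruction to estimating their sum. We determine how far the bound improves for the sum. Under their deterministic noise conditions, and over a wide range of parameters, the minimax error has order
$$\min\Big\{d^2,\ rd+s+\sqrt{(rd+s)\,\kappa^2 s}\Big\}.$$
Thus the radius can be replaced by its geometric mean with the estimation term, and by nothing smaller. The lower bound rests on two new decompositions of the Walsh–Hadamard matrix. These also show that the bounded-change rigidity bounds of Lokam and of Kashin and Razborov are tight in corresponding ranges. For independent noise, proportional scaling and $s\ge rd$, we prove the same lower bound for polynomial-time estimators, assuming that noisy $k$-XOR is hard. For sign matrices this gives a sharp computational threshold at the corruption fraction $1/(1+\kappa)$.

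## 1 Introduction

Suppose that a $d\times d$ matrix $B^\star=\Theta^\star+\Gamma^\star$ is observed in noise, where $\Theta^\star$ has rank $r$ and $\Gamma^\star$ has $s$ non-zero entries. How accurately can $B^\star$ be recovered? Most work on this model concerns the two components. In several of its applications, however, the sum is itself the target: it is the covariance matrix in factor analysis and the coefficient matrix in multi-task regression.

Early results on separating the components assumed that the singular vectors of $\Theta^\star$ are incoherent [6, 8, 15]. Agarwal, Negahban and Wainwright [1] required only that $\|\Theta^\star\|_\infty\le\kappa$. For noise of unit scale, their main theorem bounds the squared Frobenius error by a multiple of
$$rd+s+\kappa^2 s. \tag{1}$$
They showed that the last term is needed for the pair $(\Theta^\star,\Gamma^\star)$, and it recurs in later work on completion and regression [17, 22]. Their example has $\Gamma^\star=-\Theta^\star$, so that the sum is zero.

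Since the sum is always identifiable, one might expect $\kappa$ to disappear from its error. Two known results point that way. Under incoherence, Chai and Fan [7] obtain deterministic bounds with no such term. For independent noise, non-convex least squares needs no incoherence condition, as She and Chen [21] show in a related regression model.

Our main result (Theorem 2) is that $\kappa$ does not disappear. The term $\kappa^2s$ can be lowered to $\kappa\sqrt{s(rd+s)}$ by retuning the convex program of [1], and no estimator does better. The excess over $rd+s$ can be a power of $d$. The obstruction is that a large low-rank matrix and a large sparse matrix can *nearly* cancel, leaving a flat matrix of high rank that resembles noise. We construct such cancellations with optimal parameters. A pseudorandom version of one construction gives a matching computational lower bound for independent noise (Theorem 3).

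Section 2 sets up the problem. Section 3 states the results and compares them with earlier work. Proofs appear in Section 4 and the appendices, and Section 5 describes what remains open.

**Notation.** We write $\|\cdot\|_F$, $\|\cdot\|_{\rm op}$ and $\|\cdot\|_{\rm N}$ for the Frobenius, operator and nuclear norms. The norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are entrywise, and $\|\cdot\|_0$ counts non-zero entries. The symbols $\lesssim,\gtrsim,\asymp$ hide universal constants, and $\log$ has base two. For $N=2^k$, the Walsh–Hadamard matrix is $H_N(x,y)=(-1)^{x\cdot y}$, where $x,y\in\mathbb F_2^k$.

## 2 Convex relaxation and matrix denoising

We observe $Y=B^\star+W$, where $B^\star$ belongs to
$$\mathcal F=\big\{\Theta+\Gamma\in\mathbb R^{d\times d}:\ \operatorname{rank}\Theta\le r,\ \|\Gamma\|_0\le s,\ \|\Theta\|_\infty\le\kappa\big\}.$$
Here $1\le r\le d$, $1\le s\le d^2$ and $\kappa\ge1$. The main theorem of [1] uses the noise only through $\|W\|_{\rm op}$ and $\|W\|_\infty$. Accordingly, we consider
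$$\mathcal W=\big\{W:\ \|W\|_\infty\le1,\ \|W\|_{\rm op}\le3\sqrt d\big\},$$
which contains a random sign matrix with probability tending to one. The minimax error is
$$\mathfrak M=\inf_{\widehat B}\ \sup_{B^\star\in\mathcal F,\ W\in\mathcal W}\|\widehat B(B^\star+W)-B^\star\|_F^2 .$$
To pass to the normalization of [1], set $\kappa=\alpha/\nu$ and multiply squared errors by $\nu^2/d^2$.

Our estimator is $\widehat B=\widehat\Theta+\widehat\Gamma$, where $(\widehat\Theta,\widehat\Gamma)$ solves the program of [1]:
$$\min_{\|\Theta\|_\infty\le\kappa,\ \Gamma}\ \tfrac12\|Y-\Theta-\Gamma\|_F^2+\lambda\|\Theta\|_{\rm N}+\mu\|\Gamma\|_1. \tag{2}$$

**Example 1 (Near cancellation).** Three signs satisfy $z_1z_2z_3=-(z_1+z_2+z_3)$ unless they are all equal. Let $J$ be the $n\times n$ all-ones matrix, and apply this identity entrywise to $H_n\otimes J\otimes J$, $J\otimes H_n\otimes J$ and $J\otimes J\otimes H_n$. Their entrywise product is $H_{n^3}$, an admissible noise matrix. On about three quarters of its entries, it agrees with a matrix of rank at most $3n$ whose entries are bounded by $3$. ♣

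## 3 Main results and their consequences

### 3.1 An upper bound for the sum

**Theorem 1.** *Let $B^\star\in\mathcal F$, and let $\lambda,\mu>0$ satisfy $\lambda\ge2\|W\|_{\rm op}$ and $\mu\ge2\|W\|_\infty$. Then every solution of (2) satisfies*
$$\|\widehat B-B^\star\|_F^2\le72\Big(1+\frac\kappa\mu\Big)\big(\lambda^2r+\mu^2s\big).$$

**Remarks.** The analysis in [1] requires $\mu\gtrsim\kappa$, and the choice $\mu\asymp\kappa$ recovers (1). For $W\in\mathcal W$, take instead $\lambda=6\sqrt d$ and $\mu=2\sqrt{1+rd/s}$. Since the estimator $Y$ has error at most $d^2$, we obtain
$$\mathfrak M\lesssim\psi:=\min\Big\{d^2,\ rd+s+\kappa\sqrt{s(rd+s)}\Big\}. \tag{3}$$

### 3.2 A matching lower bound

**Theorem 2.** *We have $\mathfrak M\asymp\psi$ under either of the following conditions:*

*(a) $s\ge rd$ and $\kappa\cdot\min\{d,\kappa s/d\}^{0.585}\le r$;*

*(b) $s<rd$ and $\kappa\le r^{1/(32\log\log 4r)}$.*

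**Range of validity.** For large $d$, the theorem covers every sparsity $s$ whenever $r\ge d^{0.6}$ and $\kappa$ is polylogarithmic in $d$. It also covers polynomially large $\kappa$. For instance, if $s=rd$ and $\kappa\le\min\{r^{1/4},d/r\}$, then
$$\mathfrak M\asymp\kappa\, rd,$$
whereas a parameter count suggests $rd$ and (1) gives $\kappa^2rd$. With $r\asymp d^{0.8}$ and $\kappa\asymp d^{0.2}$, the model has $O(d^{1.8})$ parameters, yet no estimator improves on $Y$ by more than a constant factor.

**Two regimes.** The price of spikiness is $\kappa s$ when $s\ge rd$, and $\kappa\sqrt{rsd}$ when $s<rd$. Each regime needs its own construction.

**Proposition 1.** *Let $K,N$ be powers of two with $KN^{0.585}\le N$. Then $H_N=L+S$, where*
$$\operatorname{rank}L\le KN^{0.585},\qquad\|S\|_0\le 2N^2/K,\qquad\|L\|_\infty,\|S\|_\infty\le K.$$

**Proposition 2.** *Let $K=2^j$ and $T=2^t$ for integers $1\le j\le t$, and let $N\ge(32t)^{2t}$ be a power of two. Then $H_N=L+S$, where*
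$$\operatorname{rank}L\le 8N/K,\qquad\|S\|_0\le 8KN^2/T^2,\qquad\|S\|_\infty\le2^{24}T.$$

In both constructions, $H_N$ is one member of a family of $K$ matrices. In the first, the other members have low rank and the family has a sparse sum. In the second, the other members are sparse and the family has a low-rank sum.

### 3.3 Comparison to work on matrix rigidity

Let $\mathcal R_N(r,\theta)$ be the least number of entries of $H_N$ that must be changed, each by at most $\theta$, to reduce its rank to at most $r$. Lokam [18] proved a lower bound of order $N^2/\theta$ for $\theta\le N/r$. Kashin and Razborov [16] proved one of order $N^3/(r\theta^2)$ for larger $\theta$. De Wolf [25, Theorem 3] combined them as
$$\mathcal R_N(r,\theta)\ge\frac{N^2(N-r)}{2\theta N+r(\theta^2+2\theta)}. \tag{4}$$
Our constructions attain both branches.

**Corollary 1.** *Let $1\le r\le N/2$. Suppose that $1\le\theta\le\min\{N/r,\ r/N^{0.585}\}$, or that $N/r\le\theta\le N^{1/(32\log\log4N)}$. Then*
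$$\mathcal R_N(r,\theta)\asymp\min\Big\{\frac{N^2}{\theta},\ \frac{N^3}{r\theta^2}\Big\}.$$

Links between rigidity and matrix decomposition appear in [8, 23]. Alman and Williams [3] discovered that $H_N$ is not rigid in Valiant's sense; see [11, 26] for later developments. Those results concern the number of changed entries. Theorem 2 needs their number and their size to be simultaneously optimal, and we know of no earlier construction that achieves this with $\theta$ and $N/r$ both large. Proposition 2 extends the observation, recorded in [25], that adding $\pm\sqrt N\,I$ to a symmetric Hadamard matrix halves its rank.

### 3.4 Results for stochastic noise matrices

Now let $W$ have i.i.d. entries from a symmetric sub-Gaussian law $P$. Fix $\kappa\ge1$ and $\gamma,\beta\in(0,1)$, set $r=\lfloor\gamma d\rfloor$ and $s=\lfloor\beta d^2\rfloor$, and let $d\to\infty$. This is the scaling of rank and sparsity used in the first simulations of [1]. Define
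$$\operatorname{Risk}_d(\widehat B)=d^{-2}\sup_{B^\star\in\mathcal F}\mathbb E\|\widehat B-B^\star\|_F^2 .$$
Let $\operatorname{Risk}^\pm_d$ be the same supremum over the members of $\mathcal F$ with all entries $\pm1$. Let $m_P$ be the minimum mean squared error for estimating a uniform sign $X$ from $X+Z$, where $Z\sim P$. It equals $1/2$ for Rademacher noise and is positive for Gaussian noise. We assume that $P$ can be sampled efficiently, with exact real arithmetic if $P$ is continuous.

**Assumption 1 (Noisy $k$-XOR).** Fix any odd $k\ge3$, any $\eta\in(0,1/2)$ and any sequence $m(n)=O(n^{(k-1)/2})$. Draw $m(n)$ independent uniform $k$-tuples of distinct elements of $[n]$. No randomized polynomial-time algorithm, given the tuples, distinguishes the following labelings with advantage that fails to tend to zero:

- *Null:* the labels are independent uniform signs.
- *Planted:* for a uniform $z\in\{\pm1\}^n$, the tuple $(i_1,\dots,i_k)$ has label $z_{i_1}\cdots z_{i_k}$, flipped independently with probability $\eta$.

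Assumptions of this type go back to Feige [12] and Alekhnovich [2]. The conjectured threshold is $n^{k/2}$ equations, which exceeds what we need by a factor $\sqrt n$. It is supported by sum-of-squares and statistical query lower bounds [20, 13].

**Theorem 3.** *Under Assumption 1, every randomized polynomial-time estimator satisfies*
$$\liminf_{d\to\infty}\operatorname{Risk}_d(\widehat B)\ge m_P\min\{1,(1+\kappa)\beta\}.$$
*If $\beta>1/(1+\kappa)$, then also $\liminf_d\operatorname{Risk}^\pm_d(\widehat B)\ge m_P$.*

The following upper bounds show that this result is sharp, and that the barrier is computational.

**Proposition 3.**

*(a) Least squares over $\mathcal F$ has $\limsup_d\operatorname{Risk}_d\le C_P\{\gamma+\beta\log(2/\beta)\}$, where $C_P$ depends only on $P$.*

*(b) Let $\beta\ge\gamma$. There is a polynomial-time estimator with $\limsup_d\operatorname{Risk}_d\lesssim\min\{1,\kappa\beta\}$ for Rademacher noise. For standard Gaussian noise, there is one with $\limsup_d\operatorname{Risk}_d\lesssim\beta\log(2/\beta)+\kappa\beta\sqrt{\log(2/\beta)}$.*

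*(c) Let $\beta<1/(1+\kappa)$ and $m_P>0$. For all sufficiently small $\gamma$, there is a polynomial-time estimator with $\limsup_d\operatorname{Risk}^\pm_d<m_P$.*

**Remarks.** For Rademacher noise and $\beta\ge\gamma$, the polynomial-time risk is therefore of order $\psi/d^2$. An efficient estimator gains at most a constant factor from independence of the noise. For Gaussian noise, the dependence on $\kappa$ is determined up to a factor $\sqrt{\log(2/\beta)}$. For sign matrices and small $\gamma$, efficient estimators can beat entrywise denoising when $\beta<1/(1+\kappa)$, and cannot when $\beta>1/(1+\kappa)$.

Chen [9] derived hardness of exact matrix decomposition from planted clique. Zhang, Wainwright and Jordan [27] proved a computational gap for sparse regression with sparse outputs, and Barak and Moitra [4] related noisy XOR to tensor completion. The closest technique is that of Daniely [10], who reduces from $k$-XOR through a low-degree polynomial that agrees with parity on most inputs. Our addition is a polynomial with the optimal trade-off between its size and its error probability (Lemma 3).

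## 4 Proofs

### 4.1 Proof of Theorem 1

We start as in [1]. Put $D=\widehat\Theta-\Theta^\star$, $E=\widehat\Gamma-\Gamma^\star$ and $\Delta=D+E$. Optimality in (2) gives
$$\tfrac12\|\Delta\|_F^2\le\big[\langle W,D\rangle+\lambda(\|\Theta^\star\|_{\rm N}-\|\widehat\Theta\|_{\rm N})\big]+\big[\langle W,E\rangle+\mu(\|\Gamma^\star\|_1-\|\widehat\Gamma\|_1)\big].$$
Let $\Pi,\Pi'$ project onto the column and row spaces of $\Theta^\star$. Set $D_2=(I-\Pi)D(I-\Pi')$ and $D_1=D-D_2$. Then $\operatorname{rank}D_1\le2r$, $\|D_1\|_F\le\|D\|_F$, and $\|\Theta^\star+D_2\|_{\rm N}=\|\Theta^\star\|_{\rm N}+\|D_2\|_{\rm N}$. Hence the first bracket is at most $\frac32\lambda\|D_1\|_{\rm N}\le3\lambda\sqrt r\|D\|_F$. If $\Omega$ is the support of $\Gamma^\star$, the second bracket is at most $2\mu\|E_\Omega\|_1-\frac\mu2\|E\|_1$.

Since $\|D\|_\infty\le2\kappa$, we have
$$\|E_\Omega\|_1\le\sqrt s\,\|\Delta\|_F+2\kappa s,\qquad\|D\|_F^2\le\|\Delta\|_F^2-2\langle D,E\rangle\le\|\Delta\|_F^2+4\kappa\|E\|_1 .$$
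Consequently,
$$\tfrac12\|\Delta\|_F^2\le(3\lambda\sqrt r+2\mu\sqrt s)\|\Delta\|_F+4\kappa\mu s+\Big(6\lambda\sqrt{r\kappa\|E\|_1}-\tfrac\mu2\|E\|_1\Big).$$
The first term on the right is at most $\frac14\|\Delta\|_F^2+13(\lambda^2r+\mu^2s)$. The last is at most $18\kappa\lambda^2r/\mu$, whatever the value of $\|E\|_1$. Rearranging proves the theorem. ∎

### 4.2 Proof of Proposition 1

We use random parity checks, as in Razborov's approximation of the OR function [19]. Write $N=2^k$ and $K=2^j$. For $G\in\mathbb F_2^{k\times j}$ and $v\in\mathbb F_2^j$, define
$$Z_v(x,y)=(-1)^{\sum_i(1+(Gv)_i)x_iy_i}.$$
Then $Z_0=H_N$ and $\operatorname{rank}Z_v=2^{k-|Gv|}$, where $|\cdot|$ is Hamming weight. For uniform $G$ and $v\ne0$, this rank has mean $(3/2)^k\le N^{0.585}$. We may therefore fix $G$ with
$$\sum_{v\ne0}2^{k-|Gv|}\le KN^{0.585}\le N. \tag{5}$$
Set $S=\sum_vZ_v$ and $L=-\sum_{v\ne0}Z_v$. The rank and entrywise bounds follow at once.

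For fixed $(x,y)$, the map $v\mapsto Z_v(x,y)Z_0(x,y)$ is a character of $\mathbb F_2^j$. Thus $S(x,y)Z_0(x,y)\in\{0,K\}$. Averaging over $(x,y)$, and noting that $(-1)^{x_iy_i}$ has mean $1/2$, we get from (5) that
$$\frac{\|S\|_0}{N^2}=\frac1K\sum_v2^{-|Gv|}\le\frac2K .\qquad∎$$

### 4.3 Proof of Proposition 2

For $f:\mathbb F_2^n\to\mathbb R$, write $\widehat f(\xi)=2^{-n/2}\sum_zf(z)(-1)^{\xi\cdot z}$. We need a family of sign functions in which one member has a flat transform, while the others have sparse transforms of comparable height. We build it from quadratic functions of Maiorana–McFarland type.

For $b\in\mathbb F_2^\ell$, define the matrix $A_b$ by $(A_by)_m=(1+b_m)y_m+y_{m+1}$, with $y_{\ell+1}=0$. Let $g_b(x,y)=(-1)^{x\cdot A_by}$ on $\mathbb F_2^{2\ell}$.

**Lemma 1.** *We have $\widehat g_0(u,w)=(-1)^{w\cdot A_0^{-1}u}$. Suppose that $b\neq0$ has its first one in position $i$ and its last one in position $i'$. Then $|\widehat g_b(u,w)|=2$ if*
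$$w_1+\dots+w_i=0\quad\text{and}\quad u_{i'}+\dots+u_\ell=0, \tag{6}$$
*and $\widehat g_b(u,w)=0$ otherwise.*

*Proof.* Summing over $x$ gives $\widehat g_b(u,w)=\sum_{y:A_by=u}(-1)^{w\cdot y}$. The matrix $A_0$ is unitriangular, which proves the first claim. For any $b$, a solution of $A_by=0$ is determined by $y_1$, so the corank is at most one. For $b\ne0$, substitution shows that $e_1+\dots+e_i$ spans the right kernel and $e_{i'}+\dots+e_\ell$ spans the left kernel. The condition on $u$ in (6) says that the sum has two terms, and the condition on $w$ says that they are equal. ∎

**The construction.** Let $\ell=\lceil\log(16t)\rceil\ge4$, so that $4^{\ell t}\le(32t)^{2t}$. It suffices to treat $N=4^{\ell t}$, since a Kronecker product with a Walsh–Hadamard matrix preserves all three bounds.

For $h=1,\dots,t$, draw independent uniform linear maps $b_h:\mathbb F_2^j\to\mathbb F_2^\ell$ and $c_h:\mathbb F_2^j\to\mathbb F_2^{2\ell}$. For $v\in\mathbb F_2^j$ and $z=(z_1,\dots,z_t)\in(\mathbb F_2^{2\ell})^t$, put
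$$f_v(z)=\prod_{h=1}^tg_{b_h(v)}(z_h)(-1)^{c_h(v)\cdot z_h},\qquad\text{so that}\qquad\widehat f_v(\xi)=\prod_{h=1}^t\widehat g_{b_h(v)}\big(\xi_h+c_h(v)\big). \tag{7}$$
Define $Z_v(\xi,\xi')=\widehat f_v(\xi+\xi')$, or equivalently $Z_v=N^{-1/2}H_N\operatorname{diag}(f_v)H_N$. Set
$$L=\sum_vZ_v,\qquad S=-\sum_{v\neq0}Z_v,$$
so that $L+S=Z_0$.

By Lemma 1, $\widehat f_0=(-1)^q$, where $q(\xi)=\sum_hw_h\cdot A_0^{-1}u_h$ for $\xi_h=(u_h,w_h)$. The bilinear form $q(\xi+\xi')+q(\xi)+q(\xi')$ is non-degenerate. Hence $Z_0$ becomes $H_N$ after changing signs of rows and columns and permuting columns. It remains to show that the three bounds hold together with positive probability.

**Rank.** The rank of $L$ is the number of $z$ with $\sum_vf_v(z)\ne0$. For fixed $z$, the map $v\mapsto f_v(z)/f_0(z)$ is a character. If $z\ne0$, the maps $c_h$ make it a uniformly random character, so its sum is non-zero with probability $1/K$. Thus $\mathbb E\operatorname{rank}L\le1+N/K\le2N/K$. By Markov's inequality, the rank bound fails with probability at most $1/4$.

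**Sparsity.** Fix $v\ne0$ and $\xi$. The $t$ factors of $\widehat f_v(\xi)$ in (7) are independent. By Lemma 1, each is non-zero with probability $2^{-\ell}+(1-2^{-\ell})/4$. Therefore
$$\mathbb E\|S\|_0\le KN^24^{-t}(1+3\cdot2^{-\ell})^t\le2KN^2/T^2 .$$
So the sparsity bound also fails with probability at most $1/4$.

**Size of the entries.** Lemma 1 gives $|\widehat f_v|\le T$. Suppose that $\|S\|_\infty>2^{24}T$. Then more than $2^{24}$ of the functions $\widehat f_v$ are non-zero at a common point, and their indices include linearly independent vectors $v_1,\dots,v_{25}$.

Fix any $25$ linearly independent vectors. The pairs $(b_h(v_m),c_h(v_m))$ are then independent and uniform over all $h$ and $m$. Fix $h$, and call $m$ *irregular* if $b_h(v_m)$ vanishes on its first four or on its last four coordinates. This has probability at most $1/8$.

For regular $m$, condition (6) at $\xi_h+c_h(v_m)$ involves only the eight coordinates $w_1,\dots,w_4,u_{\ell-3},\dots,u_\ell$ of $\xi_h$. For each value of those coordinates, it holds with probability $1/4$ over $c_h(v_m)$. A union bound over the $2^8$ values shows that some $\xi_h$ makes all $25$ factors non-zero with probability at most $2^8(1/8+1/4)^{25}$.

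These events are independent over $h$, and there are at most $K^{25}\le2^{25t}$ choices of the vectors. Hence
$$\mathbb P\big[\|S\|_\infty>2^{24}T\big]\le\big(2^8(3/4)^{25}\big)^t<1/5 .$$
The three failure probabilities sum to less than one. ∎

### 4.4 Proof of Theorem 2

In view of (3), only the lower bound is needed.

**Lemma 2.** *Suppose that $N\le d$ and $H_N=L+S$, where $\operatorname{rank}L\le r$, $\|L\|_\infty\le\kappa$ and $\|S\|_0\le sN/d$. Then $\mathfrak M\ge Nd/2$.*

*Proof.* Place $q=\lfloor d/N\rfloor$ copies of $H_N$ side by side, and pad with zeros to get a $d\times d$ matrix $M$. Doing the same with $L$ and $S$ shows that $\pm M\in\mathcal F$. Since $\|M\|_{\rm op}=\sqrt{qN}\le\sqrt d$, we also have $\pm M\in\mathcal W$. The signal-noise pairs $(M,-M)$ and $(-M,M)$ both give $Y=0$. On one of them, the squared error is at least $\|M\|_F^2=qN^2\ge Nd/2$. ∎

First take $L=H_N$, with $N$ the largest power of two not exceeding $r$. If $s\ge d$, also take $S=H_N$, with $N$ the largest power of two not exceeding $s/d$. These choices give
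$$\mathfrak M\ge\max\{rd,s\}/4. \tag{8}$$

**Case (a).** Let $K$ be the largest power of two not exceeding $\kappa$, and put $N_*=\min\{d,Ks/(2d)\}$. Since $s\ge rd$, we have $\psi\lesssim N_*d$. If $N_*\le2r$, then (8) suffices.

Otherwise, let $N$ be the largest power of two not exceeding $N_*$. Condition (a) gives $KN^{0.585}\le r<N$, so Proposition 1 applies. Its decomposition has $\|S\|_0\le2N^2/K\le sN/d$. Lemma 2 yields $\mathfrak M\ge N_*d/4$.

**Case (b).** Put $t=\lfloor\log\kappa\rfloor-25$, $T=2^t$ and
$$K_*=\min\big\{d/r,\ T\sqrt{s/(rd)}\big\}.$$
Since $s<rd$, we have $\psi\lesssim rd\max\{1,K_*\}$. If $K_*<2$, then (8) suffices.

Otherwise, let $K$ be the largest power of two not exceeding $K_*$, so that $2\le K\le T$. Condition (b) gives $32t\log\log(4r)\le\log r$. Hence $r\ge2^{32}$ and $(32t)^{2t}\le r^{1/16}\le r/16$.

Let $r_0$ be the largest power of two not exceeding $r/8$, and set $N=Kr_0$. Then $r/16\le N\le d$, so Proposition 2 applies. It gives $\operatorname{rank}L\le8r_0\le r$ and $\|L\|_\infty\le2^{24}T+1\le\kappa$, as well as
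$$\|S\|_0\le\frac{8K^2r_0N}{T^2}\le\frac{K^2r}{T^2}N\le\frac{sN}d .$$
Lemma 2 yields $\mathfrak M\ge K_*rd/64$. ∎

### 4.5 Proof of Corollary 1

The lower bound is (4). In the first range, apply Proposition 1 with $K$ the largest power of two not exceeding $\theta$.

In the second range, let $K$ be the smallest power of two with $K\ge8N/r$, and let $T=2^t$ with $t=\lfloor\log\theta\rfloor-24$. If $K\le T$, then $(32t)^{2t}\le N$ as above, and Proposition 2 uses $O(N^3/(r\theta^2))$ changes. If $K>T$, then $\theta\asymp N/r$. Since $r\ge N^{31/32}$, the first range applies with $N/r$ in place of $\theta$, and gives the same order. ∎

### 4.6 Proof of Theorem 3

The next lemma extends Example 1 by means of the Hamming code. Its degree is just below $k/2$, which is what allows the use of Assumption 1.

**Lemma 3.** *Let $j\ge2$ and $k=2^j-1$, and let $\rho\in(0,1)$ be a multiple of $2^{-j}$. There is a homogeneous multilinear polynomial $p$ of degree $(k-1)/2$ that equals $z_1\cdots z_k$ on a fraction $1-\rho$ of $\{\pm1\}^k$ and satisfies $|p|\le\max\{1,1/\rho-1\}$ on all of $\{\pm1\}^k$.*

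*Proof.* Index the coordinates by the non-zero $v\in\mathbb F_2^j$, and put $\sigma(z)=\sum_{v:z_v=-1}v$. For uniform $z$, the vector $\sigma(z)$ is uniform. Choose $A\subset\mathbb F_2^j$ of density $\rho$, and let
$$p(z)=\Big(1-\frac{\mathbf 1\{\sigma(z)\in A\}}\rho\Big)\prod_vz_v .$$
Only the degree needs proof. The first factor has mean zero as a function of $\sigma$. It is therefore a linear combination of the characters $(-1)^{u\cdot\sigma(z)}=\prod_{v:u\cdot v=1}z_v$ with $u\ne0$. Multiplying such a character by $\prod_vz_v$ leaves the $2^{j-1}-1=(k-1)/2$ variables with $u\cdot v=0$. ∎

**The prior.** Fix a rational $\tau\in(0,1]$ with $\tau<(1+\kappa)\beta$. Choose dyadic rationals $\rho\in[1/(1+\kappa),1)$ and $\eta\in(0,1/2)$ with $\tau(\rho+\eta)<\beta$. Take $k$ and $p$ from Lemma 3, so that $|p|\le\kappa$. Put $n=\lfloor r^{2/(k-1)}\rfloor$ and $m=\lfloor\tau d\rfloor$. Note that $d=O(n^{(k-1)/2})$.

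Attach an independent uniform $k$-tuple of distinct elements of $[n]$ to each of the first $m$ rows. Fill each column of $B$ with planted labels for these tuples, using a fresh secret $z$ and fresh flips for each column. Define $\Theta$ from the same tuples and secrets, with entries $p(z_{i_1},\dots,z_{i_k})$. All other rows of $B$ and $\Theta$ are zero.

Each column of $\Theta$ is the same linear function of the degree-$(k-1)/2$ monomials of its secret. Thus $\operatorname{rank}\Theta\le\binom n{(k-1)/2}\le r$, and also $\|\Theta\|_\infty\le\kappa$. Given the tuples, the columns are independent, and each entry of $B-\Theta$ in the first $m$ rows is non-zero with probability at most $\rho+\eta$. By Hoeffding's inequality, $B\in\mathcal F$ with probability $1-o(1)$.

**The reduction.** Given an estimator, we build a test for an instance with $d$ equations.

1. Attach the first $m$ tuples to the first $m$ rows, and put their labels in a uniformly random column $J$ of $B$.
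2. Generate the other columns as above, add noise to form $Y$, and run the estimator. Clip its output $\widehat B$ to $[-1,1]$.
3. Draw $I$ uniformly from $[m]$, and accept with probability $(\widehat B_{IJ}-B_{IJ})^2/4$.

In the planted case, $B$ follows the prior and is independent of $(I,J)$. Clipping does not increase the error, so the acceptance probability is at most $(\operatorname{Risk}_d+o(1))\,d/(4m)$.

In the null case, $B_{IJ}$ is a uniform sign. Together with $W_{IJ}$, it is independent of $(I,J)$ and of all other entries of $Y$. The acceptance probability is therefore at least $m_P/4$.

Suppose that $\operatorname{Risk}_d\le\tau m_P-\epsilon$ for infinitely many $d$. Pass to a subsequence on which the values of $n$ are distinct. Along it, the test has advantage bounded away from zero, contrary to Assumption 1. Letting $\tau$ approach $\min\{1,(1+\kappa)\beta\}$ proves the first claim. If $\beta>1/(1+\kappa)$, we may take $\tau=1$, and then $B$ is a sign matrix. This proves the second claim. ∎

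## 5 Discussion

We have determined the price of spikiness when the target is the sum of the two components. It is the geometric mean of the estimation error and the radius of non-identifiability. It binds all estimators under deterministic noise conditions and, for $s\ge rd$ in the proportional regime, efficient estimators under independent noise and Assumption 1.

Theorem 2 does not cover every $\kappa$, and some restriction is necessary. Appendix B shows that $\mathfrak M\lesssim rd+s+d\sqrt{rs}$ for all $\kappa$, whereas $\psi=d^2$ for large $\kappa$. We do not know the rate outside the ranges of Theorem 2. For independent noise, the computational rate when $s\ll rd$ remains open, as does the need for the factor $\sqrt{\log(2/\beta)}$ in the Gaussian case.

## Appendix A. Proof of Proposition 3

We use two standard facts [5, 24]. A $d\times d$ matrix with i.i.d. centered entries from a fixed bounded law of variance at most one has operator norm at most $3\sqrt d$ with probability $1-o(1)$. A matrix with independent centered, uniformly sub-Gaussian entries has expected squared operator norm $O(d)$.

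**Part (a).** This is a routine entropy bound. Let $\mathcal C$ be the cone of sums of a matrix of rank at most $2r$ and a $2s$-sparse matrix. The least squares error satisfies
$$\|\widehat B-B^\star\|_F\le2\sup\{\langle W,M\rangle:M\in\mathcal C,\ \|M\|_F=1\}.$$
The cone is a union of at most $(ed^2/s)^{2s}$ images of quadratic maps in $q=4rd+2s$ variables. By Warren's theorem [28], any $m\ge q$ quadratics in $q$ variables have at most $(Cm/q)^q$ sign patterns. Hence the halfspaces $\{X:\langle M,X\rangle>0\}$, for $M\in\mathcal C$, have VC dimension $V\lesssim rd+s\log(2d^2/s)$.

A class of VC dimension $V$ has $\epsilon$-nets of size $(C/\epsilon)^{CV}$ in $L^1$ of any probability measure [14]. Under Gaussian measure, the $L^1$ distance between two such halfspaces is the angle between their normals divided by $\pi$. So the unit vectors of $\mathcal C$ have Euclidean nets of the same order. Dudley's inequality [24] bounds the second moment of the supremum by $C_PV$.

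**Part (b).** Project the output of (2) onto the Frobenius ball of radius $2d$ about $Y$. This ball contains $B^\star$ with probability $1-o(1)$, and after projection any event of probability $o(1)$ contributes $o(d^2)$ to the expected error. The Rademacher case then follows from the tuning in (3), or from using $Y$ itself.

For Gaussian noise, let $a^2=2\ln(e/\beta)$. Write $W=W'+W''$, where $W''$ holds the entries exceeding $a$ in absolute value. With probability $1-o(1)$, we have $\|W''\|_0\le s$ and $\|W'\|_{\rm op}\le3\sqrt d$. Moreover, $\mathbb E\|W''\|_F^2\lesssim a^2\beta d^2$. Apply Theorem 1 with sparse part $\Gamma^\star+W''$, noise $W'$, $\lambda=6\sqrt d$ and $\mu=2a$. The resulting risk is $O((1+\kappa/a)(\gamma+a^2\beta))+o(1)$, as required.

**Part (c).** Write $m=m_P$ and $\delta=1-(1+\kappa)\beta>0$. Let $g(y)=\mathbb E[X\mid X+Z=y]$, applied entrywise, and let $Y_r$ be a best rank-$r$ approximation of $Y$. We use the estimator $\widehat B=g(Y)+mY_r$.

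For a sign matrix $B^\star$, symmetry gives $\mathbb E\|B^\star-g(Y)\|_F^2=md^2$ and $\mathbb Eg(Y)=(1-m)B^\star$. Thus $U=B^\star-g(Y)-mY$ has independent centered sub-Gaussian entries, and
$$\begin{aligned}\|\widehat B-B^\star\|_F^2&=\|B^\star-g(Y)\|_F^2-m^2\|Y_r\|_F^2-2m\langle U,Y_r\rangle\\&\le\|B^\star-g(Y)\|_F^2-\tfrac{m^2}2\|Y_r\|_F^2+2r\|U\|_{\rm op}^2 .\end{aligned}$$
Next, $\langle B^\star,\Theta^\star\rangle\ge(d^2-s)-\kappa s\ge\delta d^2$ and $\|\Theta^\star\|_F\le\kappa d$. Hence
$$\|Y_r\|_F\ge\frac{\langle Y,\Theta^\star\rangle}{\|\Theta^\star\|_F}\ge\frac{\delta d}\kappa-\sqrt r\,\|W\|_{\rm op}.$$
Taking expectations gives $\operatorname{Risk}_d^\pm\le m-m^2\delta^2/(4\kappa^2)+C_P\gamma$, which is less than $m$ for small $\gamma$. ∎

## Appendix B. An upper bound free of $\kappa$

We adapt the submatrix argument of [16, 25]. Output any $\widehat B\in\mathcal F$ with $Y-\widehat B\in\mathcal W$. Its error $\Delta$ satisfies $\|\Delta\|_\infty\le2$ and $\|\Delta\|_{\rm op}\le6\sqrt d$, and $\Delta=L+S$ with $\operatorname{rank}L\le2r$ and $\|S\|_0\le2s$.

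Keep each row independently with probability $p$, and delete every column that meets the support of $S$ in a kept row. The remaining submatrix of $\Delta$ has rank at most $2r$, so its squared Frobenius norm is at most $72rd$. The expectation of this squared norm is at least $p\|\Delta\|_F^2-8sp(1+pd)$. Taking $p=\min\{1,\sqrt{r/s}\}$ gives $\|\Delta\|_F^2\lesssim rd+s+d\sqrt{rs}$. ∎
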